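\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{result}{Result}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\bits}{\{0,1\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\ketbra}[2]{|#1\rangle\langle#2|}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\AC}{\mathsf{AC}^0}
\newcommand{\QSQ}{\mathsf{QSQ}}
\newcommand{\QPAC}{\mathsf{QPAC}}
\newcommand{\Qstat}{\mathsf{Qstat}}
\newcommand{\Tr}{\mathsf{tr}}
\newcommand{\pa}{\mathsf{par}}
\DeclareMathOperator{\poly}{poly}
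\DeclareMathOperator{\polylog}{polylog}

\title{Nearly Tight Quantum Statistical Query Lower Bounds\\
for Circuits of Depth Three and Beyond}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Arunachalam, Havl\'i\v{c}ek and Schatzki used degree-$2$ functions to separate quantum statistical query ($\QSQ$) learning from learning with noisy quantum examples. We ask how simple a function class with this separation can be. DNF formulas are known to be $\QSQ$ learnable, and we show that one more layer of gates gives an exponential separation. All results are unconditional and concern the uniform distribution.

\medskip
\textbf{Lower bounds at every depth.} For each fixed $d\ge3$ there is a $c>0$ such that learning depth-$d$, size-$s$ circuits on at least $(\log s)^{d-1}$ variables takes $2^{s^c}$ statistical queries. This holds even when each query is an entangled observable on $s^c$ quantum examples and has tolerance $2^{-c(\log s)^{d-1}/\log\log s}$. The tolerance is nearly optimal: by known Fourier bounds, quasi-polynomially many single-copy queries of tolerance $2^{-O((\log s)^{d-1}\log\log s)}$ achieve any constant error.

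\medskip
\textbf{A separation at the least possible depth.} There is a class of $\poly(n)$-size depth-$3$ circuits that needs $2^n$ statistical queries, even on $n$ copies and with tolerance $n^{-c\log n/\log\log n}$. Given a $\polylog(n)$-bit description of the class, it can be learned exactly in polynomial time from quantum examples with coherent classification noise, using single-qubit measurements.

\medskip
\textbf{Further applications.} We obtain quasi-polynomial sample lower bounds for learners that keep few bits from each batch of examples, and exponential lower bounds for classical learners that use membership queries to estimate two-point statistics.
\end{abstract}

\section{Introduction}

A quantum example for $f:\bits^n\to\bits$ is the state $\ket{\psi_f}=2^{-n/2}\sum_x\ket{x,f(x)}$. Bshouty and Jackson~\cite{BJ95} introduced learning from such states, the $\QPAC$ model, and showed that DNF formulas can be learned from them in polynomial time. Arunachalam, Grilo and Yuen~\cite{AGY20} later showed that this needs only approximate expectation values of observables on $\ket{\psi_f}$. Their quantum statistical query ($\QSQ$) model is the analogue of the classical model of Kearns~\cite{Kea98}. It is considerably stronger, since it learns parities, juntas and DNF formulas efficiently.

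Arunachalam, Havl\'i\v{c}ek and Schatzki~\cite{AHS23} found a function class that is beyond it. They proved that quadratic forms over $\F_2$ need $2^{\Omega(n)}$ statistical queries, although noisy quantum examples identify them in polynomial time. They also asked how small the circuits behind such a separation can be. By padding they reached quantum circuits of polylogarithmic depth, at the price of a quasi-polynomial lower bound.

We study this question for the Boolean circuits that compute the concepts. Depth $2$ is easy for $\QSQ$ learners. For polynomial-size circuits of depth $3$, Arunachalam, Dutt, Gheorghiu and de Oliveira~\cite{ADGO25} gave a $\QPAC$ algorithm with running time $n^{O(\log n\log\log n)}$. This leaves two questions.

\begin{quote}
\textbf{1.} \emph{Can measurement statistics learn constant-depth circuits much faster than the known Fourier methods?}

\textbf{2.} \emph{At which depth does an exponential gap between $\QSQ$ and noisy $\QPAC$ learning first appear?}
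\end{quote}

\subsection{Main results}

The answer to the first question is no, even for statistics of entangled measurements. The answer to the second is depth $3$. Below, $\AC_d(n,s)$ is the class of $n$-bit functions that have circuits of depth $d$ and size $s$.

\paragraph{Lower bounds at every depth.}
Classical statistical query lower bounds for these classes come from parities~\cite{BFJ94}, which are easy in the $\QSQ$ model. Hardness is also known under cryptographic assumptions, for quantum learners at a sufficiently large constant depth~\cite{AGS21} and for learners with classical random examples at depth $3$~\cite{DV21}.

We know of no $\QSQ$ lower bound stated for depth $3$, but one can be assembled from earlier work. A quadratic form in $m$ variables has depth-$3$ circuits of size $2^{O(m^{2/3})}$, by the construction of Goldreich and Wigderson~\cite{GW13}. So~\cite{AHS23} implies that $\AC_3(n,s)$ needs $2^{\Omega(\log^{3/2}s)}$ single-copy queries of tolerance $2^{-c\log^{3/2}s}$. Padding the class of quadratic forms cannot give more than a quasi-polynomial bound at any constant depth. That class contains parity, which forces $m\le\polylog s$~\cite{Has86}, and it has only $2^{O(m^2)}$ members.

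We prove a bound that is exponential in a power of $s$, and we prove it in the multi-copy model of Nietner~\cite{Nie23}. There a query is any bounded observable on $k$ copies of the state. Nietner's lower bounds for large $k$ concern Haar-random states and deep random quantum circuits.

\begin{result}\label{res:lower}
For every fixed $d\ge3$ there is a $c>0$ such that the following holds for all large $s$ and all $n\ge(\log s)^{d-1}$. Learning $\AC_d(n,s)$, even weakly, takes more than $2^{s^c}$ statistical queries, if each query acts on at most $s^c$ copies and has tolerance at least $2^{-c(\log s)^{d-1}/\log\log s}$.
\end{result}

There is little room to improve any of the parameters. The last column of the following table gives, for constant error and $n\le s$, a value at which the statement becomes false. These upper bounds follow from known results and standard arguments (Section~\ref{sec:upper}).

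\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|l|l}
Parameter & Result~\ref{res:lower} holds for & It fails for\\ \hline
Depth & every $d\ge3$ & $d=2$ (polynomial-time learnable)\\
$\log(1/\text{tolerance})$ & $c(\log s)^{d-1}/\log\log s$ & $C(\log s)^{d-1}\log\log s$\\
Queries & $2^{s^c}$ & $2^{s^C}$\\
Copies per query & $s^c$ & $s^C$
\end{tabular}
\end{center}
In the first row, what fails at $d=2$ is hardness for every inverse-polynomial tolerance. The second row locates a transition. As $\log(1/\text{tolerance})$ grows by a factor $O((\log\log s)^2)$, the query complexity falls from $2^{s^c}$ to quasi-polynomial.

\paragraph{A separation at the least possible depth.}
Blum, Kalai and Wasserman~\cite{BKW03} gave a slightly superpolynomial separation between classical statistical queries and learning with classification noise. The separation of~\cite{AHS23} is its quantum counterpart. Our hard class gives the following version, in the same noise model as~\cite{AHS23}.

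\begin{result}\label{res:sep}
There are a constant $c>0$ and, for all large $n$, a class $\Cc\subseteq\AC_3(n,\poly(n))$ with the following properties. Learning $\Cc$ takes more than $2^n$ statistical queries on $n$ copies with tolerance $n^{-c\log n/\log\log n}$. Given a $\polylog(n)$-bit description of $\Cc$, it can be learned exactly from quantum examples with classification noise $\eta<1/2$, in time $\poly(n)/(1-2\eta)^2$, by non-adaptive single-qubit measurements.
\end{result}

The description of $\Cc$ is chosen at random, and a uniformly random choice works with probability at least $1/2$.

\subsection{Further applications}

\emph{Learners that keep few bits.} The errors of a statistical oracle are adversarial, but our proof also applies to true measurement outcomes. Suppose a learner measures batches of $s^c$ examples, in any way it likes, and keeps $c(\log s)^{d-1}/\log\log s$ classical bits from each batch. We show that it needs $2^{\Omega((\log s)^{d-1}/\log\log s)}$ batches to learn our class. With a constant factor more bits per batch, $\poly(s)$ examples suffice.

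\emph{Membership queries.} The algorithm of Kushilevitz and Mansour~\cite{KM93} uses its membership queries to estimate averages over correlated pairs of uniform points. Such averages are quantum statistical queries. Result~\ref{res:lower} therefore applies, with the same tolerance up to a constant factor, to all classical algorithms of this form.

\subsection{Proof overview}

\paragraph{The hard class.}
Our concepts have the form $f_T(x)=\bigoplus_bT_b(\lambda_b(x))$. The $T_b$ are secret random tables, and the addresses $\lambda_b(x)$ are short, public, linear functions of $x$. This is tabulation hashing with derived characters~\cite{Sie04,TZ12}. We want distinct inputs to have different addresses in almost every table. The obstacle is depth: computing an error-correcting code, then the lookups, and then their parity takes too many layers.

We do all three inside the usual constant-depth formula for parity. That formula arranges the variables in a tree, guesses the parities of the children of a node, and verifies the guesses recursively. Within one branch of the formula the guesses are constants. So a table at a leaf may be addressed by all guesses made above it, with no extra depth. Flipping a few input bits is likely to change a guess near the root, and hence every address in the tree. Flipping many bits changes guesses further down. On $m$ variables, $O(\log m)$ random trees give a code of relative distance $319/320$.

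\paragraph{From the code to concentration.}
Up to a small error, $k$ copies of $\ket{\psi_{f_T}}$ form a superposition over sets $X$ of inputs, with signs $(-1)^{\sum_{x\in X}f_T(x)}$. The value of a query is then a polynomial in the table entries. A pair of sets $X,Y$ contributes the monomial of those entries that $X\triangle Y$ reads an odd number of times. We prove a list-recovery property, which implies that this monomial nearly determines $X\triangle Y$. Few pairs can then contribute to one monomial, so the variance is small.

The variance bound of~\cite{AHS23} would now give $2^{\Omega(m)}$ queries, which is only quasi-polynomial. We need moments of order $s^c$, and hypercontractivity for the whole polynomial is too weak because its degree grows with the number of trees. We therefore assign each pair $X,Y$ to one tree that nearly determines $X\triangle Y$ by itself. We then apply hypercontractivity to that tree alone, with the other tables fixed.

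\paragraph{Learning the class.}
The concept $f_T$ is linear in $T$. Single-qubit measurements on a noisy example give noiseless linear equations for $T$, and Gaussian elimination solves them.

\subsection{Open questions}
$(i)$ Can the factor $(\log\log s)^2$ between the two bounds on $\log(1/\text{tolerance})$ be removed? $(ii)$ Can our random trees be replaced by explicit ones?

\paragraph{Organization.}
Section~\ref{sec:prelim} contains definitions and tools. Section~\ref{sec:class} constructs the hard class, Section~\ref{sec:lower} proves Result~\ref{res:lower}, and Section~\ref{sec:sep} proves Result~\ref{res:sep}. The upper bounds are in Section~\ref{sec:upper} and the applications are in Section~\ref{sec:app}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
Logarithms have base $2$, and $\ket{\pm}=(\ket0\pm\ket1)/\sqrt2$. We write $\|M\|$ for the operator norm, and $\|Z\|_p=(\E|Z|^p)^{1/p}$ for a random variable $Z$. Circuits have unbounded fan-in AND and OR gates with literals as inputs, and size is the number of gates. A $\Sigma_j$ circuit has depth $j$ and an OR gate on top; a $\Pi_j$ circuit has an AND gate on top. The depth $d$ is fixed, and hidden constants may depend on it. With $\ket{\phi_f}=2^{-n/2}\sum_x(-1)^{f(x)}\ket x$, we have
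\begin{equation}\label{eq:phase}
\ket{\psi_f}=\tfrac1{\sqrt2}\big(\ket{+}^{\otimes n}\ket++\ket{\phi_f}\ket-\big).
\end{equation}

\subsection{Useful theorems}

\begin{theorem}[Hypercontractivity {\cite[Theorem~9.21]{OD14}}]\label{thm:hyper}
If $P$ is a real polynomial of degree at most $t$ in independent uniform signs, then $\|P\|_p\le(p-1)^{t/2}\|P\|_2$ for all $p\ge2$.
\end{theorem}

The next theorem is used only for an upper bound.

\begin{theorem}[Tal~\cite{Tal17}]\label{thm:tal}
Let $f\in\AC_d(n,s)$ and $0<\eps\le1/2$. All but $\eps$ of the squared Fourier weight of $(-1)^f$ lies on a set of $2^{O((\log s)^{d-1}\log\log s\cdot\log(1/\eps))}$ characters.
\end{theorem}

\begin{fact}[Distance of Reed--Muller codes]\label{fact:rm}
A nonzero function $\F_2^m\to\F_2$ of degree at most $t$ equals $1$ on at least a $2^{-t}$ fraction of inputs.
\end{fact}

\begin{fact}\label{fact:bins}
Let $0<\gamma<1$. Throw $w$ balls independently and uniformly into $N\ge8/\gamma$ bins, and let $Z$ be a fixed set of at least $\gamma N$ bins. The probability that every bin of $Z$ receives an even number of balls is at most $2^{-(\gamma^2/64)\min\{w,N\}}$.
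\end{fact}
\begin{proof}
Let $t=\min\{w,\lfloor\gamma N/8\rfloor\}\ge(\gamma/16)\min\{w,N\}$. Condition on the first $w-t$ balls, and let $O$ be the set of bins of $Z$ that they leave odd. If $|O|>t$, the event is impossible. Otherwise throw the last $t$ balls one by one. Call one of them a \emph{repeat} if it lands in a bin hit by an earlier one of these $t$ balls. Call it \emph{new} if it lands in $Z\setminus O$ and is not a repeat.

Given the past, a ball is a repeat with probability at most $\gamma/8$, and new with probability at least $3\gamma/4$. If all bins of $Z$ end up even, there are at least as many repeats as new balls. This has probability at most
\[
\E\,2^{\#\text{repeats}-\#\text{new}}\le(1+\gamma/8-3\gamma/8)^t\le2^{-\gamma t/4}.\qedhere
\]
\end{proof}

\subsection{Learning models}
A learner outputs a hypothesis $h:\bits^n\to\bits$, in any representation. Its \emph{agreement} with the target $f$ is $\Pr_x[h(x)=f(x)]$ for uniform $x$, and its \emph{error} is one minus the agreement. Learning is \emph{exact} if $h=f$.

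\paragraph{Quantum statistical queries.}
A $\Qstat_k(\tau)$ query is a Hermitian operator $M$ on $k(n+1)$ qubits with $\|M\|\le1$. The oracle may return any number within the \emph{tolerance} $\tau$ of
\[
\langle M\rangle_f:=\bra{\psi_f}^{\otimes k}M\ket{\psi_f}^{\otimes k}.
\]
The case $k=1$ is the model of~\cite{AGY20,AHS23}. Learners may be adaptive and randomized. Our lower bounds place no limit on their running time or on the complexity of $M$.

\paragraph{Classification noise.}
As in~\cite{AHS23}, a quantum example with noise rate $\eta<1/2$ is the pure state
\begin{equation}\label{eq:noisy}
2^{-n/2}\sum_x\ket x\big(\sqrt{1-\eta}\,\ket{f(x)}+\sqrt\eta\,\ket{1\oplus f(x)}\big).
\end{equation}
The learner is given $\eta$.

\section{A hard class of shallow circuits}\label{sec:class}

\subsection{The construction}
Fix $d\ge3$, and let $L$ be an integer that is sufficiently large in terms of $d$. It will be proportional to $\log s$. Put $\gamma=1/640$, $c_1=\gamma^2/64$ and $c_2=c_1^2/8$, and let
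\[
A=\Big\lfloor\frac L{\log L}\Big\rfloor,\qquad K=AL^{d-3},\qquad m=KL,\qquad
\Delta=\Big\lceil\frac{\log(4m)}{\gamma c_2}\Big\rceil,\qquad D=\Delta K.
\]
Thus $m=\Theta(L^{d-1}/\log L)$, $\Delta A=O(L)$ and $D=\poly(L)$.

Take $\Delta$ rooted trees, each with levels $0,\dots,d-2$. A root has $A$ children, and every other internal node has $L$ children. Each tree has $K$ leaves, so there are $D$ leaves in all. A \emph{layout} assigns every $i\in[m]$ to one leaf in each tree. For a node $v$, let $B_v\subseteq[m]$ be the set of indices assigned to leaves in the subtree of $v$, and let $\pa_v(x)=\bigoplus_{i\in B_v}x_i$. The sets $B_b$ at the leaves of any one tree partition $[m]$.

\begin{definition}
The \emph{address} $\lambda_b(x)$ of $x\in\bits^m$ at a leaf $b$ is the following string. For each proper ancestor $v$ of $b$, starting from the root, list $\pa_u(x)$ for all children $u$ of $v$. Then append the restriction $x|_{B_b}$.

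A \emph{cell} is a pair $(b,z)$, where $z$ is a bit string as long as the addresses at $b$. Given a bit $T_b(z)$ for every cell, define
\[
f_T(x)=\bigoplus_bT_b(\lambda_b(x)),
\]
where $b$ ranges over all $D$ leaves. Let $\Cc$ be the set of all functions $f_T$.
\end{definition}

Each $\lambda_b$ is $\F_2$-linear, and so is the map $T\mapsto f_T$. In particular, a uniform $T$ gives a uniform element of $\Cc$. For $n\ge m$ we regard $f_T$ as an $n$-bit function that ignores its last $n-m$ inputs.

\subsection{Choosing the layout}

\begin{lemma}\label{lem:layout}
With probability at least $1/2$, a uniformly random layout has the following properties.
\begin{enumerate}[label=\textup{(P\arabic*)}]
\item $|B_b|\le2L$ for every leaf $b$.
\item $|\bigcup_{b\in J}B_b|\ge|J|L/4$ for every set $J$ of at most $K$ leaves.
\item For all $x\ne y$, at most $D/320$ leaves $b$ have $\lambda_b(x)=\lambda_b(y)$.
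\end{enumerate}
\end{lemma}

\begin{proof}
Each $|B_b|$ is binomial with mean $L$. By the Chernoff bound, (P1) fails with probability at most $De^{-L/3}=o(1)$.

Fix a set $J$ of $j\le K$ leaves. The indices lie in $\bigcup_{b\in J}B_b$ independently, each with probability at least $1-e^{-j/K}\ge j/(2K)$. The size of the union has mean at least $jL/2$, so it is below $jL/4$ with probability at most $e^{-jL/16}$. Hence (P2) fails with probability at most $\sum_{j\ge1}(De^{-L/16})^j=o(1)$.

For (P3) we use a first-moment argument, as for Gallager's codes~\cite{Gal62}. By linearity it suffices to consider $y=0$. Fix $x$ of Hamming weight $w\ge1$, and regard the indices in its support as balls. Call a leaf \emph{silent} if $\lambda_b(x)=0$, and call a tree \emph{bad} if more than $\gamma K$ of its leaves are silent. We claim that each tree satisfies
\begin{equation}\label{eq:bad}
\Pr[\text{the tree is bad}]\le2^{-1/\gamma-c_2w}.
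\end{equation}
Let $N_\ell$ be the number of nodes at level $\ell$, so $N_0=1$ and $N_{d-2}=K$. Put $C_0=2/c_1$ and $w_0=1/(\gamma c_2)$, and note that $w_0>C_0$. For $w>w_0$ it is enough to prove the bound $2^{-2c_2w}$.

\textbf{Case $w\le w_0$.} If any leaf is silent, every child of the root holds an even number of balls. The first ball then shares its child with another ball. This has probability at most $w_0/A$, which is below $2^{-2/\gamma}\le2^{-1/\gamma-c_2w}$ for large $L$.

\textbf{Case $w_0<w\le C_0K$.} Choose $0\le\ell\le d-3$ with $C_0N_\ell<w\le C_0N_{\ell+1}$, and let $t=\min\{w,N_{\ell+1}\}$. Then $t\ge w/C_0$. Also $t\ge C_0N_\ell$, because $N_{\ell+1}\ge AN_\ell$ and $L$ is large. In a bad tree, at least $\gamma N_\ell$ nodes at level $\ell$ are ancestors of silent leaves. All their children hold an even number of balls, and there are at least $\gamma N_{\ell+1}$ such children. By Fact~\ref{fact:bins} and a union bound over the set of ancestors, the probability is at most
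\[
2^{N_\ell-c_1t}\le2^{-c_1t/2}\le2^{-c_1^2w/4}=2^{-2c_2w}.
\]

\textbf{Case $w>\max\{w_0,C_0K\}$.} A silent leaf holds no ball. A union bound over the set of silent leaves gives $2^K(1-\gamma)^w\le2^{w/C_0-\gamma w}\le2^{-2c_2w}$.

This proves~\eqref{eq:bad}. The trees are independent, so at least $\gamma\Delta$ of them are bad with probability at most
\[
2^\Delta\big(2^{-1/\gamma-c_2w}\big)^{\gamma\Delta}=2^{-\gamma c_2\Delta w}\le(4m)^{-w}.
\]
Otherwise at most $2\gamma D=D/320$ leaves are silent. There are at most $m^w$ vectors of weight $w$, so (P3) fails with probability at most $\sum_{w\ge1}4^{-w}=1/3$.
\end{proof}

From now on we fix a layout with (P1)--(P3). It is described by $\poly(L)$ bits. Every address has length at most $A+(d-3)L+2L\le dL$, so there are at most $D2^{dL}$ cells.

\subsection{Circuits for the class}

\begin{lemma}\label{lem:circuit}
There is a constant $C_d\ge1$ such that every $f_T$ has a $\Sigma_d$ circuit of size at most $2^{C_dL}$.
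\end{lemma}

\begin{proof}
A \emph{context} for a node $v$ is an arbitrary string $\kappa$ with one bit for each child of each proper ancestor of $v$. We define functions $g_{v,\kappa}$ recursively. At a leaf, $g_{b,\kappa}(x)=T_b(\kappa,x|_{B_b})$. If $v$ has children $u_1,\dots,u_a$, then
\[
g_{v,\kappa}(x)=\bigoplus_{i=1}^ag_{u_i,(\kappa,p)}(x),\qquad\text{where }p=(\pa_{u_1}(x),\dots,\pa_{u_a}(x)).
\]
Thus $f_T$ is the parity of the functions $g_{v,\emptyset}$ over the $\Delta$ roots $v$. Let $G_{v,\kappa}(x)=(\pa_v(x),g_{v,\kappa}(x))$.

We claim that if $v$ has height $j$, then for every context $\kappa$ and every $\varphi:\bits^2\to\bits$, the function $\varphi\circ G_{v,\kappa}$ has both $\Sigma_{j+2}$ and $\Pi_{j+2}$ circuits of size $2^{O(L)}$. At a leaf ($j=0$), the function depends on at most $2L$ variables, so it has a DNF and a CNF of this size.

For an internal node, consider the following conditions on $(p,z)\in\bits^a\times\bits^a$:
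\begin{equation}\label{eq:guess}
G_{u_i,(\kappa,p)}(x)=(p_i,z_i)\qquad(i=1,\dots,a).
\end{equation}
For each $x$ there is exactly one solution, since the first coordinates determine $p$ and the second coordinates then determine $z$. For this solution, $G_{v,\kappa}(x)=(\bigoplus_ip_i,\bigoplus_iz_i)$. So $\varphi\circ G_{v,\kappa}$ is the OR, over all $(p,z)$ with $\varphi(\bigoplus_ip_i,\bigoplus_iz_i)=1$, of the AND of the conditions~\eqref{eq:guess}.

For fixed $(p,z)$, each condition has a $\Pi_{j+1}$ circuit by induction. Merging top gates gives a $\Pi_{j+1}$ circuit for their AND. We obtain a $\Sigma_{j+2}$ circuit, and the size grows by a factor $O(L4^L)$. The same construction for $1-\varphi$, followed by De Morgan's laws, gives a $\Pi_{j+2}$ circuit. This proves the claim.

To compute $f_T$, perform the last step for all roots at once. Take the OR over all choices of $(p,z)$, one for each root, in which the $z$-bits have odd total parity. Below it put the AND of the conditions~\eqref{eq:guess} for all roots. Children of roots have height $d-3$, so each AND has a $\Pi_{d-1}$ circuit of size $2^{O(L)}$. The OR has fan-in at most $4^{\Delta A}=2^{O(L)}$.
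\end{proof}

\section{Lower bounds for quantum statistical queries}\label{sec:lower}

Throughout this section $T$ is uniformly random, and
\[
R=2^{L/32},\qquad\tau_0=2^{-m/20}.
\]

\subsection{Recovering a set from the cells that it reads}

\begin{definition}
A set $X\subseteq\bits^m$ is \emph{clean} if, for every $y\in\bits^m$, there are at most $D/16$ leaves $b$ such that $\lambda_b(y)=\lambda_b(x)$ for some $x\in X\setminus\{y\}$.
\end{definition}

The empty set is clean, and by (P3) so is every singleton.

\begin{lemma}\label{lem:clean}
Let $x_1,\dots,x_k$ be independent uniform points of $\bits^m$, where $k\le R$. With probability at least $1-2^{-m/2}$ they are distinct and form a clean set.
\end{lemma}

\begin{proof}
Fix $y$. Let $Z_i$ be the number of leaves $b$ with $\lambda_b(x_i)=\lambda_b(y)$ if $x_i\ne y$, and let $Z_i=0$ if $x_i=y$. By (P3), $Z_i\le D/320$. Equal addresses at $b$ force $x_i$ and $y$ to agree on $B_b$. So (P2) gives, for $1\le j\le K$,
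\[
\Pr[Z_i\ge j]\le D^j2^{-jL/4}\le2^{-jL/5}.
\]
Let $\theta=32L/\Delta$. Then $\theta\le L/10$, $\theta D/320=m/10$ and $\theta D/16=2m$. Treating the event $Z_i\ge K$ separately,
\[
\E\,2^{\theta Z_i}\le1+\sum_{j=1}^{K-1}2^{jL/10}\,2^{-jL/5}+2^{m/10}\,2^{-m/5}\le1+\sum_{j\ge1}2^{-jL/10}\le1+\frac1R.
\]
By independence and Markov's inequality, $\Pr[\sum_iZ_i>D/16]\le3\cdot2^{-2m}$. A union bound over all $y$ shows that the set fails to be clean with probability at most $3\cdot2^{-m}$. Two points coincide with probability at most $R^22^{-m}$. The sum of these is at most $2^{-m/2}$.
\end{proof}

For $W\subseteq\bits^m$, let $\sigma(W)$ be the set of cells $(b,z)$ such that an odd number of $x\in W$ have $\lambda_b(x)=z$. Let $\sigma_r(W)$ be the part of $\sigma(W)$ that lies in tree $r$. Then $|\sigma_r(W)|\le|W|K$, and
\begin{equation}\label{eq:chi}
\chi_W(T):=(-1)^{\sum_{x\in W}f_T(x)}=\prod_{(b,z)\in\sigma(W)}(-1)^{T_b(z)}.
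\end{equation}
For $x\in W$ and a leaf $b$, call the pair $(x,b)$ \emph{hidden} if another point of $W$ has the same address as $x$ at $b$. We say that tree $r$ \emph{exposes} $W$ if at most $|W|K/8$ pairs $(x,b)$ with $b$ in tree $r$ are hidden.

\begin{lemma}\label{lem:expose}
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $X$ and $Y$ are clean, then some tree exposes $X\triangle Y$.
\item Fix a tree $r$, a set $S$ of its cells and an integer $j\ge1$. At most $(j+1)^{jK}2^{jm/4}$ sets $W$ of size $j$ are exposed by $r$ and have $\sigma_r(W)=S$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $W=X\triangle Y$ and $x\in W$. Every other point of $W$ lies in $X\setminus\{x\}$ or in $Y\setminus\{x\}$. So $(x,b)$ is hidden for at most $D/8$ leaves $b$. There are at most $|W|\Delta K/8$ hidden pairs in total, and some tree has at most a $1/\Delta$ fraction of them.

(b) If such a set $W$ exists, then $S$ has at most $j$ cells at each leaf. We encode $W$ as follows. List its points in any order, and go through the $jK$ pairs $(x,b)$ with $b$ in tree $r$. If $(x,b)$ is not hidden, then $(b,\lambda_b(x))\in S$, and we record which cell of $S$ at $b$ this is. If it is hidden, we record a special symbol. There are at most $(j+1)^{jK}$ possible records.

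Next write out $x|_{B_b}$ for every hidden pair. By (P1) this takes at most $2L\cdot jK/8=jm/4$ bits. An address at $b$ contains $x|_{B_b}$, so we now know $x|_{B_b}$ for every pair. The sets $B_b$ of tree $r$ partition $[m]$, so the encoding determines $W$.
\end{proof}

\subsection{Concentration of every query}

\begin{theorem}\label{thm:conc}
Let $n\ge m$ and $1\le k\le R$. For every Hermitian $M$ on $k$ copies with $\|M\|\le1$, there is a number $\alpha(M)$, independent of $T$, such that
\[
\big\|\langle M\rangle_{f_T}-\alpha(M)\big\|_R\le\tau_0/4.
\]
Consequently $\Pr_T\big[|\langle M\rangle_{f_T}-\alpha(M)|>\tau_0\big]\le4^{-R}$. Moreover, any fixed hypothesis has agreement more than $1/2+\tau_0$ with $f_T$ with probability at most $4^{-R}$.
\end{theorem}

\begin{proof}
\textbf{Step 1: a superposition over clean sets.}
Let $\Omega=\{\bot\}\cup\bits^m$. Give $\Omega$ the distribution $\pi$ with $\pi(\bot)=1/2$ and $\pi(x)=2^{-m-1}$. Define the orthonormal vectors
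\[
\ket{v_\bot}=\ket+^{\otimes n}\ket+,\qquad\ket{v_x}=\ket x\ket+^{\otimes(n-m)}\ket-.
\]
With the convention $f_T(\bot)=0$, Eq.~\eqref{eq:phase} reads $\ket{\psi_{f_T}}=\sum_{\omega\in\Omega}\sqrt{\pi(\omega)}(-1)^{f_T(\omega)}\ket{v_\omega}$.

Call a tuple in $\Omega^k$ \emph{good} if its entries other than $\bot$ are distinct and form a clean set. In the rest of the proof, $X$ and $Y$ range over clean sets of size at most $k$. Let $\mathcal G_X$ be the set of good tuples whose entries other than $\bot$ form $X$, and put
\[
\mu(X)=\pi^k(\mathcal G_X),\qquad
\ket X=\mu(X)^{-1/2}\sum_{\omega\in\mathcal G_X}\sqrt{\pi^k(\omega)}\,\ket{v_{\omega_1}}\cdots\ket{v_{\omega_k}}.
\]
The vectors $\ket X$ are orthonormal and independent of $T$, and $\sum_X\mu(X)\le1$. The projection of $\ket{\psi_{f_T}}^{\otimes k}$ onto the span of the good tuples is
\[
\ket{\Psi_T}=\sum_X\sqrt{\mu(X)}\,\chi_X(T)\ket X.
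\]
Condition on the positions of $\bot$ and apply Lemma~\ref{lem:clean}. It shows that the discarded part has squared norm at most $2^{-m/2}$. Hence, for every $T$,
\begin{equation}\label{eq:trunc}
\big|\langle M\rangle_{f_T}-\bra{\Psi_T}M\ket{\Psi_T}\big|\le2\cdot2^{-m/4}.
\end{equation}

\textbf{Step 2: assigning pairs to trees.}
Write $M_{XY}=\bra XM\ket Y$, and define
\[
\alpha(M)=\sum_X\mu(X)M_{XX}.
\]
Order each unordered pair of distinct sets as $(X,Y)$ with $|X|\ge|Y|$, breaking ties arbitrarily. Assign it to one tree that exposes $X\triangle Y$, which is possible by Lemma~\ref{lem:expose}(a). Let $\mathcal P_{j,r}$ be the set of pairs assigned to tree $r$ that have $|X\triangle Y|=j$. Since $M$ is Hermitian and $\chi_X\chi_Y=\chi_{X\triangle Y}$,
\begin{equation}\label{eq:split}
\bra{\Psi_T}M\ket{\Psi_T}-\alpha(M)=2\sum_{r=1}^\Delta\sum_{j=1}^{2k}Q_{j,r}(T),
\end{equation}
where
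\[
Q_{j,r}(T)=\sum_{(X,Y)\in\mathcal P_{j,r}}\sqrt{\mu(X)\mu(Y)}\;\mathrm{Re}(M_{XY})\,\chi_{X\triangle Y}(T).
\]

\textbf{Step 3: the second moment in one tree.}
Fix $j$, $r$ and all table entries outside tree $r$. For a set $S$ of cells of tree $r$, let $\mathcal P_S$ consist of the pairs in $\mathcal P_{j,r}$ with $\sigma_r(X\triangle Y)=S$. By~\eqref{eq:chi},
\[
Q_{j,r}=\sum_Sa_S\prod_{(b,z)\in S}(-1)^{T_b(z)},\qquad
a_S=\sum_{(X,Y)\in\mathcal P_S}\pm\sqrt{\mu(X)\mu(Y)}\;\mathrm{Re}(M_{XY}),
\]
where the signs depend on the fixed entries. This polynomial has degree at most $jK$. By Cauchy--Schwarz,
\begin{equation}\label{eq:cs}
a_S^2\le\Big(\sum_{(X,Y)\in\mathcal P_S}\mu(X)\Big)\Big(\sum_{(X,Y)\in\mathcal P_S}\mu(Y)|M_{XY}|^2\Big).
\end{equation}

Consider the first factor. A pair $(X,Y)$ is determined by $X$ and $W=X\triangle Y$. Since $|X|\ge|Y|$, the set $X$ contains at least $i=\lceil j/2\rceil$ points of $W$. A tuple drawn from $\pi^k$ contains $i$ given points with probability at most $(k2^{-m})^i\le(k2^{-m})^{j/2}$. So each $W$ contributes at most $2^j(k2^{-m})^{j/2}$. Lemma~\ref{lem:expose}(b) bounds the number of sets $W$, and the first factor is therefore at most
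\[
V_j:=\big(2\sqrt k\,(j+1)^K\,2^{-m/4}\big)^j.
\]
The sets $\mathcal P_S$ are disjoint. So the second factors in~\eqref{eq:cs}, summed over $S$, are at most
\[
\sum_Y\mu(Y)\sum_X|M_{XY}|^2\le\sum_Y\mu(Y)\,\|M\|^2\le1.
\]
We conclude that $\sum_Sa_S^2\le V_j$.

\textbf{Step 4: high moments.}
Apply Theorem~\ref{thm:hyper} with $p=R$ to the entries of tree $r$. We have $k\le R$, $j+1\le3R$, and $2\sqrt R\,(3R^2)^K\le R^{4K}=2^{m/8}$. Hence
\[
\|Q_{j,r}\|_R\le R^{jK/2}\,V_j^{1/2}\le\big(2\sqrt R\,(3R^2)^K\,2^{-m/4}\big)^{j/2}\le2^{-jm/16}.
\]
This holds for every fixing of the other trees, so it also holds when all of $T$ is random. By~\eqref{eq:trunc}, \eqref{eq:split} and the triangle inequality,
\[
\big\|\langle M\rangle_{f_T}-\alpha(M)\big\|_R\le2\cdot2^{-m/4}+4\Delta\,2^{-m/16}\le\tau_0/4
\]
for large $L$. Markov's inequality for the $R$-th power gives the tail bound.

Finally, the agreement of $h$ with $f$ is $\langle M_h\rangle_f$ for the single-copy query $M_h=\sum_x\ketbra{x,h(x)}{x,h(x)}$. When $k=1$ every tuple is good, so $\alpha(M_h)=\sum_\omega\pi(\omega)\bra{v_\omega}M_h\ket{v_\omega}$. The last qubit of each $\ket{v_\omega}$ is in the state $\ket+$ or $\ket-$, so $\alpha(M_h)=1/2$.
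\end{proof}

\subsection{Hardness of learning}

\begin{theorem}\label{thm:main}
For every $d\ge3$ there is a $c>0$ such that the following holds for all sufficiently large $s$ and all $n\ge(\log s)^{d-1}$. Let $\Cc$ be the class of Section~\ref{sec:class} with $L=\lfloor(\log s)/C_d\rfloor$, and let
\[
\tau_*=2^{-c(\log s)^{d-1}/\log\log s}.
\]
Then $\Cc\subseteq\AC_d(n,s)$. For all $k\le s^c$ and $\tau\ge\tau_*$ there is a valid $\Qstat_k(\tau)$ oracle such that any learner making at most $2^{s^c}$ queries achieves agreement more than $1/2+\tau_*$ with probability at most $2^{-s^c}$. The probability is over a uniform $f\in\Cc$ and the coins of the learner.
\end{theorem}

\begin{proof}
We have $m\le L^{d-1}\le n$, and $\Cc\subseteq\AC_d(n,s)$ by Lemma~\ref{lem:circuit}. Since $R=s^{\Omega(1)}$ and $m=\Theta((\log s)^{d-1}/\log\log s)$, we can choose $c\le1$ so that $s^c\le R-1$ and $\tau_*\ge\tau_0$.

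On a query $M$, the oracle returns $\alpha(M)$ if this is a valid answer, and $\langle M\rangle_f$ otherwise. Fix the coins of the learner, and run it with the answer $\alpha(M)$ to each query $M$, stopping it with an arbitrary hypothesis if it exceeds its budget. This produces queries $M_1,\dots,M_q$ with $q\le2^{R-1}$ and a hypothesis $h$, none of which depends on $T$.

By Theorem~\ref{thm:conc}, all these answers are valid for $f_T$ except with probability $q4^{-R}$. When they are valid, the real run also outputs $h$. The agreement of $h$ exceeds $1/2+\tau_0$ with probability at most $4^{-R}$. So the learner succeeds with probability at most $(q+1)4^{-R}\le2^{-R}\le2^{-s^c}$. Averaging over the coins completes the proof.
\end{proof}

\section{Separation between $\QSQ$ and noisy $\QPAC$ learning}\label{sec:sep}

\begin{theorem}\label{thm:noisy}
Given the layout, the class $\Cc$ of Theorem~\ref{thm:main} can be learned exactly, with probability at least $0.9$, from $\poly(s)/(1-2\eta)^2$ copies of the noisy example~\eqref{eq:noisy} in time $\poly(n,s)/(1-2\eta)^2$. The learner measures $m+1$ qubits of each copy. Each is measured in the computational or the Hadamard basis, and the bases are chosen in advance.
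\end{theorem}

\begin{proof}
Let $f=f_T$. The $n-m$ ignored input qubits are unentangled with the rest, and we discard them. For each copy, choose a uniform $i\in[m]$. Measure qubit $i$ and the label in the Hadamard basis, and the other qubits in the computational basis.

As observed in~\cite{AHS23}, the outcome $\ket-$ on the label removes the noise. Indeed, the corresponding component of~\eqref{eq:noisy} is $2^{-1/2}(\sqrt{1-\eta}-\sqrt\eta)\ket{\phi_f}\ket-$, whose squared norm is at least $(1-2\eta)^2/4$. Given this outcome, the computational-basis measurements select a uniform edge $\{x,x\oplus e_i\}$ in direction $i$. Qubit $i$ is left in the state $\ket+$ if $f(x)=f(x\oplus e_i)$, and in $\ket-$ otherwise. So we learn $f(x)\oplus f(x\oplus e_i)$, which is a linear equation for $T$.

Let $N\le D2^{dL}$ be the number of cells. Collect $t=m2^{dL}(N+10)=\poly(s)$ equations. With probability at least $0.99$, a budget of $O(t/(1-2\eta)^2)$ copies is enough for this. Find any solution $T'$ by Gaussian elimination. Then $f\oplus f_{T'}$ lies in $\Cc$ and takes equal values on the two ends of every sampled edge.

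Every $g\in\Cc$ has degree at most $dL$, because it is a sum of functions of at most $dL$ linear forms each. If $g$ is not constant, then $g(x)\oplus g(x\oplus e_i)$ is a nonzero function for some $i$. By Fact~\ref{fact:rm}, $g$ differs across a random edge with probability at least $2^{-dL}/m$. A union bound over the at most $2^N$ functions in $\Cc$ shows that $f\oplus f_{T'}$ is constant, except with probability $2^Ne^{-N-10}<0.01$.

To find the constant, measure $O(1/(1-2\eta)^2)$ more copies in the computational basis. Each gives a pair $(x,y)$ in which $y\oplus f_{T'}(x)$ equals the constant with probability $1-\eta$. The majority is correct with probability at least $0.99$.
\end{proof}

Result~\ref{res:sep} follows from Theorems~\ref{thm:main} and~\ref{thm:noisy} with $d=3$ and $s=\lceil n^{1/c}\rceil$. For this choice, $s^c\ge n$ and $\tau_*\le n^{-c\log n/\log\log n}$.

\section{Upper bounds}\label{sec:upper}

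DNF formulas, and hence all depth-$2$ circuits, are $\QSQ$ learnable in polynomial time with inverse-polynomial tolerance~\cite{AGY20}. So the depth in Result~\ref{res:sep} is optimal. The next proposition limits the other three parameters. The arguments are standard, and we include them for completeness.

\begin{proposition}
Fix $d$ and $0<\eps<1/2$. The class $\AC_d(n,s)$ can be learned to error $\eps$ in each of the following ways:
\begin{enumerate}[label=\textup{(\alph*)}]
\item with $O(nP)$ single-copy queries of tolerance $\Omega(1/P)$, where $P=2^{O((\log s)^{d-1}\log\log s)}$;
\item with $2^{O(s(s+n))}$ single-copy queries of tolerance $\eps/2$;
\item with $\poly(n,s)$ queries on $\poly(n,s)$ copies, of tolerance $1/\poly(n,s)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) We run the search of~\cite{KM93} with statistical queries, as in~\cite{AGY20}. Let $F=(-1)^f$. By Theorem~\ref{thm:tal}, all but $\eps/4$ of its Fourier weight lies on $P$ characters. Put $\delta=\eps/(4P)$. The characters of weight at least $\delta$ then carry all but $\eps/2$ of the weight.

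If $\Pi$ projects onto the span of a set of characters, then by~\eqref{eq:phase} the query $\Pi\otimes\ketbra--$ has value half the weight of that set. So tolerance $\delta/8$ estimates the weight within $\delta/4$. Extend prefixes of characters one bit at a time, and keep those whose estimated weight is at least $3\delta/4$. At most $2/\delta$ prefixes survive each step, and every character of weight at least $\delta$ survives. Estimate each surviving coefficient within $\delta/8$ by a diagonal query. The resulting polynomial $G$ has $\E(F-G)^2\le\eps/2+(2/\delta)(\delta/8)^2\le\eps$, so its sign has error at most $\eps$.

(b) Circuits of size $s$ have descriptions of length $\ell=O(s(s+n))$. Estimate the agreement of each circuit and output the best.

(c) Let every string of length $\ell$ describe some function. For a prefix $u$, let $\mathrm{err}(u)$ be the least error of a description that extends $u$. Put $\tau=\eps/(4\ell)$. The least empirical error of such a description on $k$ examples is a diagonal $k$-copy observable. By Hoeffding's inequality and a union bound, its expectation is within $\tau$ of $\mathrm{err}(u)$ for some $k=O(\ell/\tau^2)$. Start from the empty prefix, where $\mathrm{err}=0$. Query both one-bit extensions with tolerance $\tau$, and move to the one with the smaller answer. Each of the $\ell$ steps increases $\mathrm{err}$ by at most $4\tau$.
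\end{proof}

\section{Further applications}\label{sec:app}

In this section $\Cc$, $c$ and $\tau_*$ are as in Theorem~\ref{thm:main}, so $m=\Theta((\log s)^{d-1}/\log\log s)$.

\subsection{Learners that keep few bits}

A \emph{$(k,t)$-batch learner} receives noiseless quantum examples in batches of $k$. It applies a POVM with at most $2^t$ outcomes to each batch, and keeps only the outcome. The POVM may depend on all earlier outcomes. Classical learners of this kind are related to statistical queries in~\cite{SVW16,FG17}.

\begin{corollary}
Let $k\le s^c$ and $t\le m/40$. A $(k,t)$-batch learner that achieves agreement more than $1/2+\tau_*$ with probability at least $1/2$, for uniform $f\in\Cc$, uses at least $2^{m/40}$ batches. On the other hand, a $(1,m+1)$-batch learner can learn $\Cc$ exactly from $\poly(s)$ batches.
\end{corollary}

\begin{proof}
The second statement is Theorem~\ref{thm:noisy} with $\eta=0$. For the first, let $\bar\rho=\E_T[\ketbra{\psi_{f_T}}{\psi_{f_T}}^{\otimes k}]$. By the moment bound in Theorem~\ref{thm:conc}, every POVM element $M$ has $|\Tr(M\bar\rho)-\alpha(M)|\le\tau_0/4$, and hence
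\[
\E_T\big|\langle M\rangle_{f_T}-\Tr(M\bar\rho)\big|\le\tau_0/2.
\]
Fix the coins of a learner that uses $q$ batches. Compare its transcript on $f_T$ with its transcript when every batch is an independent copy of $\bar\rho$. Their total variation distance is at most the sum, over the rounds, of the expected distance between the two laws of the next outcome, with the history drawn from the second process. That history is independent of $T$. So the distance, averaged over $T$, is at most $q2^t\tau_0/4$.

In the second process the hypothesis is independent of $T$, so it succeeds with probability at most $4^{-R}\le1/4$. Thus $q2^t\tau_0\ge1$, which gives $q\ge2^{m/40}$.
\end{proof}

\subsection{Two-point statistics of membership queries}

A \emph{two-point statistic} of $f$ is an average $\E_{(x,y)\sim\nu}[\varphi(x,y,f(x),f(y))]$, where $|\varphi|\le1$ and both marginals of $\nu$ are uniform. Examples are influences, noise sensitivities, and the Fourier weights of prefixes used in~\cite{KM93}.

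\begin{corollary}
Suppose a learner accesses $f\in\Cc$ only through two-point statistics, answered with adversarial error at most $4\tau_*$. If it achieves agreement more than $1/2+\tau_*$ with probability at least $1/2$, then it requests more than $2^{s^c}/3$ statistics.
\end{corollary}

\begin{proof}
With $F=(-1)^f$, write $\varphi=\varphi_0+\varphi_1F(x)+\varphi_2F(y)+\varphi_3F(x)F(y)$. Each $\varphi_i$ is a function of $(x,y)$ bounded by $1$. The average of the first term is known, and the averages of the next two are diagonal single-copy queries.

For the last term, let $H_{xy}=2^n\nu(x,y)\varphi_3(x,y)$. The absolute row and column sums of $H$ are at most $1$, so $\|H\|\le1$. By~\eqref{eq:phase}, the average of the last term is $2\langle M\rangle_f$ for $M=\frac12(H+H^\top)\otimes\ketbra--$. So three $\Qstat_1(\tau_*)$ queries give the statistic within $4\tau_*$, and Theorem~\ref{thm:main} applies.
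\end{proof}

\end{document}
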